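\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\GD}{\mathcal G_\Delta}

\begin{document}

\begin{frontmatter}
\title{Model selection for Markov random fields on graphs without positivity: the optimal number of edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $n$ samples of a Markov random field with $d$ variables and alphabet $A$, on an unknown graph of degree at most $\Delta$. The law is not assumed to be positive. We ask how sparse a selected graph can be if all the conditional independences that it displays must be approximately true. For $d^3\le n\le |A|^{cd}$ we prove that the optimal number of edges is, up to absolute constants,
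\[
d^2\,\min\Bigl\{1,\ \frac{\Delta\log\Delta\,\log|A|}{\log n}\Bigr\}.
\]
The upper bound is attained by a global criterion based on the pseudo-likelihoods of blocks of variables. It holds for mixing data and needs no minimal signal. The lower bound holds for independent data. When $|A|\ge4$ it persists for faithful laws, and hence under the Markov intersection property. In particular, a graph with $O(d)$ edges requires exponentially many samples even when $\Delta=3$, whereas polynomially many suffice under strict positivity.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $X^{(1)},\dotsc,X^{(n)}$ be consecutive observations of a stationary process with values in $A^d$, with $A$ finite, and let $\pi$ be the law of one observation. Suppose that $\pi$ is a Markov random field on an unknown graph of maximum degree at most $\Delta$. We want to select a graph that is sparse and that can be trusted: whenever it separates two sets of variables by a third, the corresponding conditional independence should hold up to a small error. This paper determines how sparse such a graph can be when $\pi$ is not assumed to be strictly positive.

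For independent samples from Gibbs distributions with bounded interactions, graph selection is well understood. If the degree is bounded and no edge is too weak, then $O(\log d)$ samples identify the graph \citep{santhanam2012,bresler2015,klivans2017,hamilton2017}. Without assumptions on the weakest edge, the law itself can be estimated from polynomially many samples \citep{abbeel2006,devroye2020}. These results start from a factorization over cliques, which the Hammersley--Clifford theorem provides for positive laws.

Another line of work uses penalized versions of the pseudo-likelihood of \citet{besag1975}, as \citet{csiszar2006} did on lattices. \citet{leonardi2023a} showed that neighborhoods can be estimated consistently when positivity is replaced by a weaker condition, the Markov intersection property. Under that condition, \citet{leonardi2023b} introduced a single criterion over all graphs and proved its strong consistency for mixing processes. These consistency theorems concern a fixed law as $n\to\infty$. They leave open what the removal of positivity costs when $d$ is large.

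It has been known since \citet{moussouris1974} that a Markov field with zeros need not factorize; see also \citet{geiger2006} and \citet{chandgotia2016}. Finite-sample guarantees that use only the Markov property are available for graphs with small separators, as measured by treewidth \citep{narasimhan2004,chechetka2007} or resilience \citep{vandermeulen2024}. They give no polynomial bound for general graphs of degree three. In the other direction, lower bounds for exact recovery, such as those of \citet{blanca2020} for colorings, use different graphs that carry nearly the same law. Confusing such graphs does no harm to approximate conditional independences.

Our main result concerns the quantity
\begin{equation}\label{rho}
\rho\;=\;\min\Bigl\{1,\ \frac{\Delta\log\Delta\,\log|A|}{\log n}\Bigr\}.
\end{equation}
For $d^3\le n\le|A|^{cd}$, we show that a trustworthy graph with $O(\rho d^2)$ edges can be selected (Theorem~\ref{upper}), and that no estimator does better than a constant times $\rho d^2$ (Theorem~\ref{lower}). The constants depend on none of $n$, $d$, $\Delta$ and $A$. Equivalently, within this range, a small edge density $\gamma$ costs $|A|^{\Theta(\Delta\log\Delta/\gamma)}$ samples. For example, take binary variables, $\Delta=3$ and $n=d^{10}$. Under positivity $3d/2$ edges are enough, and without it the answer is of order $d^2/\log d$. Neither the Markov intersection property nor faithfulness changes the general answer when $|A|\ge 4$. It is also the answer for strictly positive laws that are only approximately Markov, however good the approximation. We are not aware of earlier upper or lower bounds for this problem.

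Several ingredients have precedents. Conditional likelihoods of blocks are composite likelihoods in the sense of \citet{lindsay1988}. \citet{chechetka2007} control the conditional mutual information of large sets through small ones, in the case of bounded treewidth. Our lower bound uses the codes of \citet{gallager1963}, and it hides a dependence behind a conditioning variable that never repeats, as in lower bounds for testing one conditional independence \citep{canonne2018,shah2020}. Here this has to be done within a graph of bounded degree, and in a way that forces many edges.

Section~2 defines the error of a graph and the classes of laws that we study. Section~3 treats mixing processes and records the benchmark for positive laws. Section~4 introduces the estimator and proves the upper bound, together with a faster variant. Section~5 proves the lower bound. Auxiliary results are proved in the Appendix.

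\section{Markov random fields on graphs and their separations}

All graphs are simple and undirected, with vertex set $V=\{1,\dots,d\}$ unless stated otherwise. We write $e(G)$ for the number of edges of $G$, and $\GD$ for the set of graphs of maximum degree at most $\Delta$. Throughout, $\Delta\ge3$, $|A|\ge2$, $n\ge2$ and $\log$ is the natural logarithm. For $K\subset V$, let $G(K)$ be the set of vertices outside $K$ that have a neighbor in $K$. Two sets are \emph{joined} if some edge has one end in each.

For a law $\pi$ on $A^V$, we denote marginal and conditional probabilities by $\pi(a_U)$ and $\pi(a_U|a_S)$. The total variation distance is $\|\pi-\nu\|=\frac12\sum_a|\pi(a)-\nu(a)|$.

A \emph{separation} of $G$ is a partition $\sigma=(U,S,W)$ of $V$, with empty parts allowed, such that $U$ and $W$ are not joined. Put
\[
\pi^\sigma(a)\;=\;\pi(a_{U\cup S})\,\pi(a_W|a_S).
\]
Then $\pi=\pi^\sigma$ if and only if $X_U$ and $X_W$ are independent given $X_S$.

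\begin{definition}[Separation error]
The error of the graph $G$ for the law $\pi$ is
\[
\err(\pi,G)\;=\;\max\{\,\|\pi-\pi^\sigma\|\colon \sigma\text{ is a separation of }G\,\}.
\]
We say that $\pi$ is \emph{Markov on $G$} if $\err(\pi,G)=0$.
\end{definition}

Suppose that every path from $U$ to $W$ meets $S$, where the three sets are disjoint. Then $U$ and $W$ can be enlarged to form a separation with $S$, and taking marginals does not increase total variation. So $\err(\pi,G)$ bounds the error of every conditional independence displayed by $G$, and zero error is the global Markov property of \citet{lauritzen1996}. The following lemma, proved in the Appendix, shows that this loss ignores edges that have little effect on the law.

\begin{lemma}\label{lip}
For all $\pi$, $\nu$ and $G$ we have $|\err(\pi,G)-\err(\nu,G)|\le4\|\pi-\nu\|$.
\end{lemma}

We recall the target of \citet{leonardi2023b}. A set $B\not\ni v$ is a \emph{Markov neighborhood} of $v$ if $X_v$ is independent of the remaining variables given $X_B$. The \emph{Markov intersection property} says that the Markov neighborhoods of each vertex are closed under intersection. The smallest ones then define a graph $G^*$, which is contained in every graph on which $\pi$ is Markov.

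The error of $G^*$ need not be small. Let $Y,Y',Y''$ be independent fair bits, and set $X_1=X_2=(Y,Y')$ and $X_3=X_4=(Y,Y'')$. This law is Markov on the path $1,2,3,4$ and has the Markov intersection property. However, $G^*$ has only the edges $\{1,2\}$ and $\{3,4\}$, and its error is $1/2$. This is the familiar gap between the local and global Markov properties, and it is the reason why our criterion uses blocks.

The gap disappears if $\pi$ is \emph{faithful} to a graph $G$. This means that, for all disjoint $U,S,W$, the vectors $X_U$ and $X_W$ are independent given $X_S$ exactly when every path from $U$ to $W$ meets $S$. In that case the Markov neighborhoods of $v$ are the sets containing $G(\{v\})$, so the Markov intersection property holds and $G^*=G$.

We consider three classes of laws on $A^V$:
\begin{align*}
\mathcal M&=\{\pi\colon \pi\text{ is Markov on some }G\in\GD\},\\
\mathcal M^{\rm f}&=\{\pi\colon \pi\text{ is faithful to some }G\in\GD\},\\
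\mathcal M^+_\eta&=\{\pi\colon \pi\text{ is strictly positive and }\err(\pi,G)\le\eta\text{ for some }G\in\GD\}.
\end{align*}

\section{Mixing processes and empirical entropies}

We assume that the process is stationary with marginal $\pi$ and that, for all $i,\ell\ge1$ and $a\in A^V$, almost surely
\begin{equation}\label{mixing}
\bigl|\P(X^{(i+\ell)}=a\mid X^{(1)},\dots,X^{(i)})-\pi(a)\bigr|\le\psi(\ell)\,\pi(a),
\qquad \Psi:=1+2\sum_{\ell\ge1}\psi(\ell)<\infty .
\end{equation}
This covers the processes of \citet{leonardi2023b}, for which $\psi(\ell)=O(\ell^{-1-\epsilon})$. Independent samples have $\Psi=1$.

Let $\widehat\pi$ be the empirical law of the sample. We write $H(U)$ for the entropy of $X_U$ under $\pi$, and $H(K|B)=H(K\cup B)-H(B)$. The same quantities under $\widehat\pi$ are denoted by $\widehat H$. Two laws on $M$ points at distance $\theta$ satisfy
\begin{equation}\label{fano}
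|H(p)-H(p')|\;\le\;\theta\log M-\theta\log\theta-(1-\theta)\log(1-\theta),
\end{equation}
by Fano's inequality applied to an optimal coupling \citep{zhang2007}. Let $\omega_n(\theta)$ be the right-hand side for $M=n^{1/6}$. It is concave on $[0,1]$ and increasing on $[0,1/2]$. Set $\tau=n^{-2/5}$ and define the event
\[
\Omega_n=\bigl\{\,|\widehat H(U)-H(U)|\le\tau/8\ \text{ for all $U\subset V$ with }|A|^{|U|}\le n^{1/6}\bigr\}.
\]

\begin{proposition}\label{conc}
Under \eqref{mixing} there is $n_0$, depending only on $\Psi$, such that for $n\ge\max\{n_0,d\}$ we have $\omega_n(n^{-1/2})\le\tau/8$ and $\P(\Omega_n)\ge1-\exp(-n^{1/6})$.
\end{proposition}

For comparison with our results, we record what exact positivity gives. The argument is the standard minimum distance method \citep{yatracos1985,devroye2020}.

\begin{proposition}\label{positive}
Assume \eqref{mixing} and let $0<\varepsilon<1$. If $n\ge C\Psi^2d^2|A|^{\Delta+1}\log|A|/\varepsilon^2$, with $C$ an absolute constant, there is an estimator $\widetilde G\in\GD$ such that $\P(\err(\pi,\widetilde G)\le\varepsilon)\ge2/3$ for every $\pi\in\mathcal M_0^+$.
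\end{proposition}

Both proofs are given in the Appendix.

\section{The graph's estimator and its error}

Let
\[
s_n=\Bigl\lfloor\frac{\log n}{6(\Delta+1)\log|A|}\Bigr\rfloor .
\]
If $s_n=0$, the estimator $\widehat G$ is the complete graph. Otherwise fix a block size $1\le s\le s_n$. For disjoint sets $K$ and $B$, the maximum pseudo-likelihood of the block $K$ given $B$ is
\[
\widehat L(K|B)=\prod_{i=1}^n\widehat\pi\bigl(x^{(i)}_K\big|x^{(i)}_B\bigr)=\exp\bigl(-n\widehat H(K|B)\bigr).
\]
A pair of disjoint sets $(K,B)$, with $1\le|K|\le s$ and $|B|\le\Delta s$, is \emph{accepted} if
\begin{equation}\label{test}
\log\widehat L(K|B)\;\ge\;\max_{B'\subset V\setminus K,\ |B'|\le\Delta s}\log\widehat L(K|B')\;-\;n^{3/5}.
\end{equation}

The estimator uses $s=s_n$ and is built in two steps, with ties broken arbitrarily.
\begin{enumerate}
\item Let $\widehat F$ have the fewest edges among the graphs $F\in\GD$ such that $(K,F(K))$ is accepted for every $K$ with $1\le|K|\le s$. If there is no such graph, let $\widehat F$ have no edges.
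\item Let $\widehat G$ have the fewest edges among the graphs that contain $\widehat F$ and join every two disjoint sets of size $s$ that are connected in $\widehat F$.
\end{enumerate}
The first step fits the blocks that are small enough to be seen in the sample. The second protects against dependences between larger blocks, without trying to detect them. The estimator does not use $\Psi$.

\begin{theorem}\label{upper}
Assume \eqref{mixing}, and let $\rho$ be given by \eqref{rho}.
\begin{enumerate}
\item[(a)] For every sample, $e(\widehat G)\le\Delta d/2+48\rho d^2$. If $\Delta\le d$ and $n\le|A|^d$, this is at most $49\rho d^2$.
\item[(b)] Suppose that $n\ge n_0$ and that $\err(\pi,G)\le n^{-1/2}$ for some $G\in\GD$. Then, with probability at least $1-\exp(-n^{1/6})$,
\[
\err(\pi,\widehat G)\;\le\;\sqrt d\;n^{-1/5}.
\]
This bound is at most $n^{-1/30}$ when $n\ge d^3$.
\item[(c)] Fix $d$ and $\pi\in\mathcal M$. Almost surely, for all large $n$, $\widehat G$ is a graph with the fewest edges among those in $\GD$ on which $\pi$ is Markov.
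\end{enumerate}
\end{theorem}

When $\Delta\ge d-1$, part (c) makes no assumption on $\pi$, and it gives $\widehat G=G^*$ eventually whenever $\pi$ is Markov on $G^*$.

We need three lemmas. The first bounds the cost of the second step.

\begin{lemma}\label{complete}
Let $\mathcal K$ be a family of at most $d\Delta^{2s}$ subsets of $V$, each of size $s$. There is a graph with at most $3d^2\log\Delta/s$ edges that joins every two disjoint members of $\mathcal K$. It can be found in time polynomial in $d$ and $|\mathcal K|$.
\end{lemma}

\begin{proof}
Let $p=5\log\Delta/s$. If $p\ge1$, take the complete graph. Otherwise include each edge independently with probability $p$, and then add one edge for each disjoint pair in $\mathcal K$ that is not yet joined. The expected number of edges is at most
\[
\frac{d^2}2\bigl(p+\Delta^{4s}e^{-ps^2}\bigr)=\frac{d^2}2\bigl(p+\Delta^{-s}\bigr)\le\frac{3d^2\log\Delta}s .
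\]
The method of conditional expectations makes the construction deterministic.
\end{proof}

In the next two lemmas we assume that $1\le s\le s_n$, that $n\ge\max\{n_0,d\}$, that $\Omega_n$ occurs, and that $G\in\GD$ satisfies $\err(\pi,G)\le n^{-1/2}$.

\begin{lemma}\label{accept}
The pair $(K,G(K))$ is accepted whenever $1\le|K|\le s$. Every accepted pair $(K,B)$ satisfies
\[
H(K|B)-H(K|V\setminus K)\le2\tau .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the separation of $G$ with $U=K$ and $S=G(K)$. Then $\|\pi-\pi^\sigma\|$ is the average under $\pi$ of the distance between the conditional laws of $X_K$ given $X_{V\setminus K}$ and given $X_{G(K)}$. By \eqref{fano} and Jensen's inequality,
\[
H(K|G(K))-H(K|V\setminus K)\le\omega_n(n^{-1/2})\le\tau/2 .
\]
Since $|A|^{(\Delta+1)s}\le n^{1/6}$, on $\Omega_n$ we have $|\widehat H(K|B')-H(K|B')|\le\tau/4$ for every $B'$ in \eqref{test}. Therefore
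\[
\widehat H(K|G(K))\le H(K|V\setminus K)+3\tau/4\le H(K|B')+3\tau/4\le\widehat H(K|B')+\tau .
\]
As $n\tau=n^{3/5}$, this is the first claim. If $(K,B)$ is accepted, take $B'=G(K)$ in \eqref{test} to get
\[
H(K|B)\le\widehat H(K|B)+\tau/4\le\widehat H(K|G(K))+5\tau/4\le H(K|V\setminus K)+2\tau .\qedhere
\]
\end{proof}

\begin{lemma}\label{peel}
Let $\sigma=(U,S,W)$ be a partition of $V$. Suppose that for every nonempty $U'\subset U$ there is an accepted pair $(K,B)$ with $K\subset U'$ and $B\cap(U'\cup W)=\emptyset$. Then $\|\pi-\pi^\sigma\|\le\sqrt{d\tau}$.
\end{lemma}

\begin{proof}
For $U'\subset U$ put $S'=V\setminus(U'\cup W)$, and let $J(U')=I(X_{U'};X_W|X_{S'})$ be the conditional mutual information. Take $(K,B)$ as in the statement, so that $B\subset S'$. The chain rule and Lemma~\ref{accept} give
\begin{align*}
J(U')-J(U'\setminus K)&=H(K|S')-H(K|S'\cup W)\\
&\le H(K|B)-H(K|V\setminus K)\le2\tau .
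\end{align*}
By induction, $J(U)\le2d\tau$. Since $J(U)$ is the Kullback--Leibler divergence of $\pi$ from $\pi^\sigma$, Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Part (a). We may assume $\rho<1$. If $s_n=0$, then $\log n<8\Delta\log|A|$, so $\rho>1/8$ and the complete graph satisfies the bound. Otherwise $s=s_n\ge\log n/(16\Delta\log|A|)$. A connected set of size $s$ in $\widehat F$ is the range of a walk of length $2(s-1)$, so there are at most $d\Delta^{2s}$ such sets. By Lemma~\ref{complete},
\[
e(\widehat G)\le\Delta d/2+3d^2\log\Delta/s\le\Delta d/2+48\rho d^2 .
\]
If $\Delta\le d$ and $n\le|A|^d$, then $\rho\ge\Delta/d$, which gives the second bound.

\medskip\noindent Part (b). The claim is trivial if $s_n=0$ or $d>n$. Otherwise we work on $\Omega_n$, using Proposition~\ref{conc}. By Lemma~\ref{accept}, the graph $G$ is a candidate in the first step. Hence $(K,\widehat F(K))$ is accepted whenever $1\le|K|\le s$.

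Let $(U,S,W)$ be a separation of $\widehat G$. By the second step, $U$ and $W$ cannot both contain a set of size $s$ that is connected in $\widehat F$. By symmetry, assume that $U$ contains none. Given a nonempty $U'\subset U$, let $K$ be a component of the subgraph of $\widehat F$ induced on $U'$. Then $|K|<s$ and $\widehat F(K)\cap U'=\emptyset$. Also $\widehat F(K)\cap W=\emptyset$, because $\widehat F\subset\widehat G$. Lemma~\ref{peel} bounds the error of this separation by $\sqrt{d\tau}=\sqrt d\,n^{-1/5}$.

\medskip\noindent Part (c). By the Borel--Cantelli lemma, almost surely $\Omega_n$ occurs for all large $n$. Once $2s_n>d$, the second step adds nothing, so $\widehat G=\widehat F\in\GD$. There are finitely many graphs, so the bound in (b) forces $\err(\pi,\widehat G)=0$ for large $n$. By Lemma~\ref{accept}, every graph in $\GD$ with zero error is a candidate in the first step, and thus has at least $e(\widehat G)$ edges.
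\end{proof}

The first step searches through all of $\GD$. When the sample size is polynomial in $d$, this search can be avoided.

\begin{proposition}\label{fast}
For each $1\le s\le s_n$ there is an estimator that satisfies Theorem~\ref{upper}(b), is computed in $d^{O(\Delta s)}n\log n$ operations, and has at most $ds\Delta^{2s+1}+3d^2\log\Delta/s$ edges.
\end{proposition}

For fixed $\Delta$ and $A$, any fixed positive edge density is therefore reached in polynomial time as $d\to\infty$. If $d^3\le n\le d^{O(1)}$, the choice $s=\min\{s_n,\lfloor\log d/(4\log\Delta)\rfloor\}$ gives $O(d^2/\log n)$ edges in time $d^{O(\log d)}$.

\begin{proof}
Call an accepted pair $(K,B)$ with $|B|\le\Delta|K|$ \emph{safe} in either of two cases. The first is $|K|=s$. The second is that $|K|<s$ and, for each $w\in B$, there is $N\subset V\setminus(K\cup B)$ with $|N|\le\Delta$ such that
\begin{equation}\label{move}
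\bigl(K\cup\{w\},\ (B\setminus\{w\})\cup N\bigr)
\end{equation}
is safe. There are $d^{O(\Delta s)}$ pairs, and each pseudo-likelihood is computed by sorting the sample. We find all safe pairs by downward induction on $|K|$, and fix one choice of $N$ for each safe pair with $|K|<s$ and each $w\in B$.

In the setting of Lemma~\ref{accept}, the same induction shows that all pairs $(K,G(K))$ with $1\le |K|\le s$ are safe. So we can fix a safe pair $(\{v\},B_v)$ for each $v$. If this is impossible, we output the graph with no edges.

The \emph{exploration} of a set $U'$ from a root $v\in U'$ starts at $(\{v\},B_v)$, with the elements of $B_v$ in a queue. At each step it removes the first element $w$ of the queue. If $w\in U'$, it moves to the pair \eqref{move} and appends $N$ to the queue. Otherwise it keeps the current pair. Sets enter the queue in increasing order. The exploration stops when $|K|=s$ or when the queue is empty.

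At most $\Delta s$ vertices enter the queue. A run is determined by its root and by the positions in the queue, fewer than $s$ in number, at which $w\in U'$. So each root has at most $(e\Delta)^s\le\Delta^{2s}$ possible runs. We connect each root to every vertex that enters the queue in one of its runs. We then add the graph of Lemma~\ref{complete} for the family $\mathcal K$ of all final sets $K$ of size $s$. This gives the stated number of edges and running time.

In a separation $(U,S,W)$ of the resulting graph, one side, say $U$, contains no member of $\mathcal K$. The exploration of a nonempty $U'\subset U$ therefore ends with an empty queue, at an accepted pair with $K\subset U'$ and $B\cap U'=\emptyset$. Every vertex of $B$ is adjacent to the root, so $B\cap W=\emptyset$. Lemma~\ref{peel} applies as before.
\end{proof}

\section{Optimality of the estimator}

In this section the samples are independent. A possibly randomized estimator $\widetilde G$ is \emph{reliable} on a class $\mathcal P$ if
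\[
\P_\pi\bigl(\err(\pi,\widetilde G)\le1/10\bigr)\ge2/3\qquad\text{for all }\pi\in\mathcal P .
\]

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $3\le\Delta\le d$ and $2\le n\le|A|^{cd}$. Let $\mathcal P$ be $\mathcal M$, or $\mathcal M^+_\eta$ with any $\eta>0$, or $\mathcal M^{\rm f}$ with $|A|\ge4$. Then every estimator that is reliable on $\mathcal P$ satisfies
\[
\sup_{\pi\in\mathcal P}\ \E_\pi\,e(\widetilde G)\;\ge\;c\,\rho\,d^2 .
\]
\end{theorem}

Together with Theorem~\ref{upper}, this shows that $\rho d^2$ is the optimal order on each of the three classes, for large $d$, $d^3\le n\le|A|^{cd}$ and $0<\eta\le n^{-1/2}$.

In the construction, the variables are split into small groups and one larger set that holds a key. Two of the groups satisfy a parity relation that depends on the key. No key appears twice in the sample, so the estimator cannot tell which two groups are related, and it has to protect every pair. A group can be smaller than the key set by a factor that grows with $\Delta$, and this produces the factor $\Delta$ in \eqref{rho}. The factor $\log\Delta$ comes from Lemma~\ref{dense} below.

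The Markov property will follow from the support alone.

\begin{lemma}\label{connected}
Suppose that any two distinct configurations in the support of $\pi$ differ on a set that is connected in $G$. Then $\pi$ is Markov on $G$.
\end{lemma}

\begin{proof}
Fix a separation $(U,S,W)$ and consider the configurations in the support that have a given value on $S$. Two of them cannot differ both on $U$ and on $W$. Suppose that two of them, $x$ and $y$, differ on $U$. Then $x_W=y_W$. Any other differs on $U$ from $x$ or from $y$, so it has the same value on $W$ as well. Thus, given $X_S$, one of $X_U$ and $X_W$ is constant.
\end{proof}

\begin{definition}
Let $m,\lambda\ge1$ be integers and $b=2^\lambda$. Take $\lambda+7$ partitions of $mb$ coordinates, each into $m$ cells of size $b$, and let $L\subset\mathbb F_2^{mb}$ be the space of words whose sum is zero on every cell. We call $L$ an \emph{$(m,b)$-code} if every nonzero word has more than $m/16$ ones.
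\end{definition}

These are Gallager codes. They exist for all $m$ and $\lambda$ by Lemma~\ref{gallager} in the Appendix. The next lemma shows that it is expensive to join all their supports.

\begin{lemma}\label{dense}
Let $L$ be an $(m,b)$-code with $\lambda\ge12$, and let $k=mb$. Consider a bipartite graph between two copies of the coordinate set. Suppose that it joins the support of $z$ on the left to the support of $z'$ on the right, for all nonzero $z,z'\in L$. Then it has at least $p_0k^2$ edges, where
\[
p_0=\min\Bigl\{\frac18,\ \frac{\lambda}{192\,m}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let the number of edges be $pk^2$, and assume $p\le1/8$. For a set $P$ of $4m$ left vertices, let $Y(P)$ be the set of right vertices that have no neighbor in $P$. We bound the mean of $|Y(P)|$ over a uniform $P$ in two ways.

At least half of the right vertices have degree at most $2pk$. Since $4m\le k/2$, each of them lies in $Y(P)$ with probability at least $(1-4p)^{4m}\ge2^{-32pm}$. Hence
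\begin{equation}\label{Ylow}
\E|Y(P)|/k\;\ge\;2^{-32pm-1}.
\end{equation}

The code is defined by $r=(\lambda+7)m$ equations, so any $r+1$ coordinates contain the support of a nonzero word. Sort the sets $P$ into at most $2^r$ classes according to the parities of their intersections with the cells. If $P\ne P'$ are in the same class, their symmetric difference is the support of a nonzero word. It is not joined to $Y(P)\cap Y(P')$, so the hypothesis gives
\[
|Y(P)\cap Y(P')|\le r .
\]
For a class with $M$ members, let $\Sigma$ be the sum of $|Y(P)|$ over the class. By the Cauchy--Schwarz inequality,
\[
\Sigma^2\le k\sum_{P,P'}|Y(P)\cap Y(P')|\le k(\Sigma+rM^2),
\]
and therefore $\Sigma\le k+M\sqrt{kr}$. We sum over the classes and use $\binom k{4m}\ge(b/4)^{4m}$. As $\lambda\ge12$, we obtain
\begin{equation}\label{Yup}
\frac{\E|Y(P)|}k\le\frac{2^r}{\binom k{4m}}+\sqrt{\frac rk}
\le2^{(15-3\lambda)m}+\sqrt{\lambda+7}\;2^{-\lambda/2}\le2^{-\lambda/4}.
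\end{equation}
From \eqref{Ylow} and \eqref{Yup} we get $32pm\ge\lambda/4-1\ge\lambda/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Delta_0=2^{44}$. We first treat $\mathcal M$ for large degrees and then reduce the other cases to this one.

\medskip\noindent Case (a), $\mathcal P=\mathcal M$ with $\Delta_0\le\Delta\le d$ and $2\le n\le|A|^{d/256}$.

\smallskip\emph{Parameters.} Let $b=2^\lambda$ be the largest power of two with $2^{20}b^2\le\Delta$, so that $\lambda\ge12$. Put
\[
h=\lfloor\log_2|A|\rfloor,\qquad m=\Bigl\lceil\frac{\log_2n}{hb^2}\Bigr\rceil,\qquad k=mb .
\]
We have $b^2>2^{-22}\Delta$, $\lambda\ge\frac14\log_2\Delta$ and $h\ge\frac12\log_2|A|$. It follows that $p_0\ge c_1\rho$ for an absolute constant $c_1>0$.

Reserve a key set $V_0\subset V$ of size
\[
|V_0|=32b^2m\le2^{-15}\Delta+64\log n/\log|A|\le d/2 .
\]
Split the remaining vertices into as many groups $V_1,\dots,V_R$ of size $k$ as possible. Since $k\le d/8$, we have $R\ge2$ and $Rk\ge d/4$. Leftover vertices will be isolated and carry a constant.

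Each group carries a word of an $(m,b)$-code $L$, written with two symbols of $A$. The key set carries $h$ words of a $(b^2m,32)$-code $L_0$, using an injection of $\{0,1\}^h$ into $A$. The dimension of $L_0$ is at least $20b^2m$, so at least $2^{20hb^2m}$ configurations are available on $V_0$.

\smallskip\emph{Graphs.} Call a subset of a group \emph{large} if it contains at least a fraction $1/(16b)$ of that group. Call a subset of $V_0$ large if it contains at least a fraction $1/512$ of $V_0$. Supports of nonzero words are large.

For $1\le i<j\le R$ we build a graph $G_{ij}$. First make every cell of every code a clique. Then use the bipartite graphs of Lemma~\ref{disperser} in the Appendix as follows.
\begin{itemize}
\item Inside each group and inside $V_0$, identify the two sides of the bipartite graph and discard loops. Any two large subsets now intersect or are joined. This adds at most $2^{10}b^2$ to each degree in a group, and at most $2^{20}$ in $V_0$.
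\item Join every large subset of $V_i$ to every large subset of $V_j$. This adds at most $2^9b^2$ to each degree.
\item Join every large subset of $V_i$ to every large subset of $V_0$, and do the same for $V_j$. To do so, replace each vertex of the group by $32b$ copies, apply Lemma~\ref{disperser} with degree $2^{14}b$, and merge the copies. This adds at most $2^{19}b^2$ to each degree in the two groups, and at most $2^{15}b$ in $V_0$.
\end{itemize}
The cliques contribute at most $(\lambda+7)b$ to a degree in a group and at most $384$ in $V_0$. All degrees are thus at most $2^{20}b^2$, and $G_{ij}\in\GD$.

Take the support of a nonzero word and split it into components using only the clique edges. Each cell meets at most one component. So each component is itself the support of a word, and is large. It follows that two distinct elements of $L_0^h\times L\times L$, placed on $V_0\cup V_i\cup V_j$, differ on a union of large connected sets. Any two of these sets intersect or are joined, so their union is connected.

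By Lemma~\ref{connected}, every law on $L_0^h\times L\times L$ is Markov on this part of $G_{ij}$. In the same way, every law on $L$ is Markov on the graph of a single group. A product of such laws is therefore Markov on $G_{ij}$.

\smallskip\emph{Laws.} A \emph{key} is a triple $(\alpha,\beta,t)$, where $\alpha$ and $\beta$ are nonzero linear forms on $L$ and $t\in\{1,\dots,3n^2\}$. There are at most $2^{2k}\cdot3n^2\le2^{5hb^2m}$ keys, so we can encode them injectively in $L_0^h$.

Under $\pi_0$, the key is uniform and the groups are uniform on $L$, all independently. Given $i<j$ and $f\colon\{1,\dots,3n^2\}\to\mathbb F_2$, define $\pi_{ijf}$ in the same way with one change: given the key, $(X_{V_i},X_{V_j})$ is uniform on the solutions in $L\times L$ of
\begin{equation}\label{parity}
\alpha(X_{V_i})+\beta(X_{V_j})=f(t).
\end{equation}
All these laws belong to $\mathcal M$.

Now let $f$ be uniformly random. If the $n$ observed values of $t$ are distinct, the corresponding bits $f(t)$ are independent and fair. Averaging over such a bit makes $(X_{V_i},X_{V_j})$ uniform on $L\times L$. Consequently,
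\begin{equation}\label{hide}
\bigl\|\E_f\,\pi_{ijf}^{\otimes n}-\pi_0^{\otimes n}\bigr\|\le\binom n2\frac1{3n^2}\le\frac16 .
\end{equation}

\smallskip\emph{The error of a sparse graph.} Let $G$ be any graph with fewer than $p_0k^2$ edges between $V_i$ and $V_j$. By Lemma~\ref{dense}, there are nonzero $z,z'\in L$ whose supports $U\subset V_i$ and $W\subset V_j$ are not joined in $G$. Let $S=V\setminus(U\cup W)$ and $\sigma=(U,S,W)$.

The key is a function of $X_S$, and $\alpha(z)=\beta(z')=1$ with probability at least $1/4$. Condition on a value of $X_S$ for which this happens. Adding $(z,z')$ to $(X_{V_i},X_{V_j})$ preserves the conditional law under $\pi_{ijf}$ and flips both terms on the left of \eqref{parity}. These terms are therefore fair bits. The first is a function of $X_U$ and the second of $X_W$, so under $\pi_{ijf}^\sigma$ they are conditionally independent. Thus \eqref{parity} fails with probability at least $1/8$ under $\pi_{ijf}^\sigma$, while it never fails under $\pi_{ijf}$. We conclude that
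\[
\err(\pi_{ijf},G)\ge1/8\qquad\text{for every }f .
\]

Under every $\pi_{ijf}$, a reliable estimator must therefore place at least $p_0k^2$ edges between $V_i$ and $V_j$ with probability at least $2/3$. By \eqref{hide}, it does so with probability at least $1/2$ under $\pi_0$. This holds for each pair $i<j$, so
\[
\E_{\pi_0}e(\widetilde G)\ge\frac12\binom R2p_0k^2\ge\frac{p_0d^2}{128}\ge\frac{c_1}{128}\,\rho d^2 .
\]

\medskip\noindent Case (b), $\mathcal P=\mathcal M$ with $3\le\Delta<\Delta_0$.

Let $d'=\lfloor d/\Delta_0\rfloor$. If $d_0$ is large and $c$ is small, Case (a) applies to $d'$ variables and degree $\Delta_0$. Let $\pi$ be Markov on a graph $G$ with these parameters. Replace each vertex by a path of $\Delta_0$ vertices that all carry its value, and attach its edges to distinct vertices of the path. Add isolated constant vertices to reach $d$ vertices. The new graph has degree at most three, and the new sample is computed from the old one without knowing $G$.

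The new law is Markov on the new graph. Indeed, in a separation, each path either meets $S$ or lies entirely in $U$ or in $W$. This defines a separation of $G$, whose conditional independence implies the required one.

Apply a reliable estimator to the new sample, merge the vertices of each path, and delete the extra vertices. The number of edges does not increase. The error does not increase either, because each separation of the merged graph lifts to one with the same error. We obtain a reliable estimator for the parameters $(d',\Delta_0)$. Since $\rho$ is nondecreasing in $\Delta$, Case (a) gives the result with a smaller absolute constant.

\medskip\noindent Case (c), the other two classes.

There are finitely many graphs $G$. For each of them, $\P_\pi(\widetilde G=G)$ is continuous in $\pi$, and so is $\err(\pi,G)$ by Lemma~\ref{lip}. Hence an estimator that is reliable on $\mathcal P$ is reliable on its closure, and the supremum of $\E_\pi e(\widetilde G)$ is unchanged.

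If $\pi\in\mathcal M$, mixing it with a small multiple of the uniform law gives an element of $\mathcal M_\eta^+$, again by Lemma~\ref{lip}. So the closure of $\mathcal M_\eta^+$ contains $\mathcal M$, which settles this class.

For $\mathcal M^{\rm f}$, embed $A'\times\{0,1\}$ in $A$, where $|A'|=\lfloor|A|/2\rfloor\ge|A|^{1/3}$. Let $\pi$ be a law on $(A')^V$ that is Markov on some $G\in\GD$. By Lemma~\ref{faithful} in the Appendix, there are binary laws $\nu$ that are faithful to $G$ and arbitrarily close to the uniform law $\nu_0$. Conditional mutual informations add under products, so $\pi\otimes\nu$ is faithful to $G$. Hence $\pi\otimes\nu_0$ lies in the closure of $\mathcal M^{\rm f}$. Every graph has the same error for $\pi\otimes\nu_0$ as for $\pi$. By appending fair bits to the sample, we turn an estimator that is reliable on $\mathcal M^{\rm f}$ into one that is reliable on $\mathcal M$ over $A'$. Cases (a) and (b) finish the proof.
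\end{proof}

\section*{Discussion}

Positivity plays no role in consistency for a fixed law, as Theorem~\ref{upper}(c) shows. In high dimension it matters a great deal. With exact positivity, a polynomial sample yields a trustworthy graph of the true degree bound. Without it, the attainable edge density decreases only like $1/\log n$. Faithful laws have the same conditional independences as generic positive ones, so no condition on the pattern of conditional independences that is met by those laws can replace positivity here.

The upper bound shows that something can always be learned. For fixed $\Delta$ and $A$, a polynomial sample allows us to discard all but a vanishing fraction of the possible edges, with no assumption on the support, on the signal or on the separators of the true graph.

Some questions remain. We have not optimized the constants, and those in Theorem~\ref{lower} are far from practical. The estimator requires a bound $\Delta$, and we do not claim that it is optimal for $n<d^3$. The lower bound for faithful laws uses at least four symbols. Finally, for fixed $\Delta$ we do not know whether the optimal order can be reached in polynomial time, instead of the quasi-polynomial time of Proposition~\ref{fast}.

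\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lip}]
Fix $\sigma=(U,S,W)$ and define conditional laws arbitrarily on null sets. Subscripts denote marginals. By the triangle inequality,
\begin{align*}
\|\pi^\sigma-\nu^\sigma\|
&\le\|\pi_{U\cup S}-\nu_{U\cup S}\|+\frac12\sum_{a_S,a_W}\pi(a_S)\,|\pi(a_W|a_S)-\nu(a_W|a_S)|\\
&\le\|\pi_{U\cup S}-\nu_{U\cup S}\|+\|\pi_{S\cup W}-\nu_{S\cup W}\|+\|\pi_S-\nu_S\|\;\le\;3\|\pi-\nu\| .
\end{align*}
So $\|\pi-\pi^\sigma\|$ and $\|\nu-\nu^\sigma\|$ differ by at most $4\|\pi-\nu\|$.
\end{proof}

\begin{lemma}\label{azuma}
Under \eqref{mixing}, for every $Q\subset A^V$ and $u>0$,
\[
\P\bigl(|\widehat\pi(Q)-\pi(Q)|\ge u\bigr)\le2\exp\bigl(-nu^2/(2\Psi^2)\bigr).
\]
\end{lemma}

\begin{proof}
Let $Y_j=\mathbf 1\{X^{(j)}\in Q\}-\pi(Q)$, and let $\mathcal F_i$ be generated by the first $i$ observations. By \eqref{mixing}, $|\E(Y_j|\mathcal F_i)|\le\psi(j-i)$ for $j>i$. The sum $Y_1+\dots+Y_n$ is the sum of the martingale differences
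\[
D_i=\sum_{j=i}^n\bigl[\E(Y_j|\mathcal F_i)-\E(Y_j|\mathcal F_{i-1})\bigr],
\]
and $|D_i|\le\Psi$. The Azuma--Hoeffding inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{conc}]
Let $u=2\Psi n^{-5/12}$. For $n$ large in terms of $\Psi$, we have $n^{-1/2}\le u\le1/2$ and $\omega_n(u)\le\tau/8$, because $5/12>2/5$. Since $d\le n$, at most $(n+1)^{\log_2n}$ sets $U$ appear in $\Omega_n$. For each of them, at most $2^{n^{1/6}}$ events depend only on $X_U$. By Lemma~\ref{azuma}, the probability that $\|\widehat\pi_U-\pi_U\|>u$ for one of these sets is at most
\[
2(n+1)^{\log_2n}\,2^{n^{1/6}}\exp(-2n^{1/6})\le\exp(-n^{1/6})
\]
for large $n$. Outside this event, \eqref{fano} shows that $\Omega_n$ occurs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{positive}]
Let $\mathcal Y$ be the family of sets $\{a\colon\nu(a)>\nu'(a)\}$ with $\nu,\nu'\in\mathcal M_0^+$. If $\nu$ is positive and Markov on $G$, the Hammersley--Clifford theorem writes $\log\nu$ as a sum over $v$ of functions of the coordinates in $\{v\}\cup G(\{v\})$. For a fixed pair of graphs, $\log\nu-\log\nu'$ therefore lies in a linear space of dimension at most $D=2d|A|^{\Delta+1}$. The positivity sets of such a space have Vapnik--Chervonenkis dimension at most $D$. By Sauer's lemma, $|\mathcal Y|\le2^{d^2}(|A|^d+1)^D$.

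By Lemma~\ref{azuma} and the assumption on $n$, with probability at least $2/3$ we have $|\widehat\pi(Q)-\pi(Q)|\le\varepsilon/8$ for all $Q\in\mathcal Y$. Choose any $\nu\in\mathcal M_0^+$ that satisfies these inequalities in place of $\pi$, and let $\widetilde G\in\GD$ be a graph on which $\nu$ is Markov. If there is no such $\nu$, output the graph with no edges. On the event above, $\|\pi-\nu\|\le\varepsilon/4$, and Lemma~\ref{lip} gives $\err(\pi,\widetilde G)\le\varepsilon$.
\end{proof}

The last three lemmas are standard. We prove them in the forms used above.

\begin{lemma}\label{gallager}
An $(m,2^\lambda)$-code exists for all $m,\lambda\ge1$.
\end{lemma}

\begin{proof}
Let $b=2^\lambda$, and choose the $\lambda+7$ partitions independently and uniformly. Fix a set of $t\le m/16$ coordinates and one partition. If the set meets every cell in an even number of points, then at least $t/2$ of its elements fall in the cell of an earlier element. Once $i<t$ elements have been placed, the next one does so with probability at most $i(b-1)/(mb-i)\le t/m$. So the event has probability at most $2^t(t/m)^{t/2}=(4t/m)^{t/2}$. The expected number of nonzero words with at most $m/16$ ones is at most
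\[
\sum_{1\le t\le m/16}\Bigl[\frac{emb}t\Bigl(\frac{4t}m\Bigr)^{(\lambda+7)/2}\Bigr]^t
\le\sum_{t\ge1}\bigl(4eb\,2^{-\lambda-5}\bigr)^t=\sum_{t\ge1}(e/8)^t<1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{disperser}
Let $M,g_1,g_2$ be positive integers. There is a bipartite graph with $M$ vertices on each side and maximum degree at most $2g_1g_2$ that joins every left set of size at least $M/g_1$ to every right set of size at least $M/g_2$.
\end{lemma}

\begin{proof}
Take the union of $2g_1g_2$ independent uniform perfect matchings. One matching fails to join a given pair of such sets with probability at most $(1-1/g_2)^{M/g_1}\le e^{-M/(g_1g_2)}$. So some pair is left unjoined with probability at most $4^Me^{-2M}<1$.
\end{proof}

\begin{lemma}\label{faithful}
For every graph $G$ there are binary laws that are faithful to $G$ and arbitrarily close to the uniform law.
\end{lemma}

\begin{proof}
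We use the genericity argument of \citet{meek1995}. Consider the Ising laws on $\{-1,1\}^V$ proportional to $\exp(\sum J_{uv}x_ux_v)$, where the sum runs over the edges of $G$. They are all Markov on $G$. Suppose that a path from $u$ to $w$ avoids $S$. The covariance of $X_u$ and $X_w$ given $X_S\equiv1$ is a real analytic function of $J$. It is nonzero when $J$ is the indicator of that path, so it vanishes only on a Lebesgue null set. There are finitely many triples $(u,w,S)$, so almost every $J$ gives a faithful law. It remains to take $J$ close to zero.
\end{proof}

\end{document}
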